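# The Approximability of Satisfactory Budget Division

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Gourvès, Lampis, Melissinos and Pagourtzis, each of $n$ agents proposes how to spend a unit budget on $m$ projects. She is satisfied if at least $\tau$ projects receive at least what she proposed. Adopting the best single proposal satisfies more than half of the agents when $\tau=m/2$, and at least one agent for any $\tau$. We study how much better a polynomial-time algorithm can approximate the maximum number of satisfied agents, when $\tau=\alpha m$ for a fixed rational $\alpha\in(0,1)$.

(i) For $\alpha=1/2$, no constant ratio above $1/2$ is achievable unless P = NP, even on instances where all agents can be satisfied. For even $m$, the best ratio is $1/2+\Theta(1/\sqrt m)$ unless NP ⊆ BPP.

(ii) For $\alpha>1/2$, no constant ratio is achievable unless P = NP, and no ratio $n^{-1+\varepsilon}$ is achievable unless NP ⊆ BPP.

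(iii) For $\alpha<1/2$, there is a polynomial-time approximation scheme.

## 1 Introduction

A group that shares a budget can rarely meet the wishes of all its members, so it may look for a division that as many of them as possible accept. Gourvès, Lampis, Melissinos and Pagourtzis [9] introduced a model in which acceptance means that enough of one's requests are met. They bounded the fraction of agents that can be satisfied in the worst case, using a very simple rule. A particular instance may allow much more than the worst case, and they asked how hard it is to maximize the number of satisfied agents. This article answers the question for a wide range of thresholds. At the majority threshold, and for most thresholds above it, their rule turns out to be an essentially optimal approximation algorithm under standard complexity assumptions.

### 1.1 The Model

There are $m$ projects, $n$ agents and a divisible budget of $1$. Agent $i$ has a demand vector $\mathbf d^i\in[0,1]^m$ with $\sum_j d^i_j\le 1$, and different agents may have the same vector. Her demands are *tight* if they sum to the whole budget.

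A solution $\mathbf x\in[0,1]^m$ is *feasible* if $\sum_j x_j\le1$. It *locally satisfies* agent $i$ for project $j$ if $x_j\ge d^i_j$. It *satisfies* her if this happens for at least $\tau$ projects.

**Definition 1 (MAX-AGENTS-SAT($\tau$)).** Given rational demands, find a feasible solution that satisfies as many agents as possible.

We write OPT for this maximum. An algorithm has *ratio* $\rho$ if it always satisfies at least $\rho\cdot\mathrm{OPT}$ agents.

The *coverage maximizer* of [9] outputs the demand vector that satisfies the most agents. Its ratio is at least $1/n$ for every $\tau$. When $\tau=m/2$, it satisfies at least $(n+1)/2$ agents [9, Theorem 1], so its ratio is at least $1/2$.

**Example 1.** Let $n=m=3$ and $\tau=m/2$, with one agent per row:
$$\begin{pmatrix}0.6&0.3&0.1\\0.1&0.6&0.3\\0.3&0.1&0.6\end{pmatrix}.$$
Each row satisfies two agents, whereas $(0.3,0.3,0.3)$ satisfies all three.

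### 1.2 Contributions and Organization

We consider three questions. Table 1 summarizes the answers.

- **Can the ratio $1/2$ be improved when $\tau=m/2$?** Not by a constant, unless P = NP. It is NP-hard to distinguish $\mathrm{OPT}=n$ from $\mathrm{OPT}<(1/2+\varepsilon)n$ (Theorem 3 in Section 3). Thus, even when a division acceptable to everybody exists, it is hard to find one that is noticeably better than the worst-case guarantee of [9].

- **How much can be gained in the lower-order term?** For even $m$, a fraction $1/2+1/(3\sqrt m)$ of the agents can always be satisfied in polynomial time (Theorem 1 in Section 2). Unless NP ⊆ BPP, the constant $1/3$ cannot be replaced by a sufficiently large one, even if $\mathrm{OPT}=n$ (Theorem 4).

- **What happens away from $m/2$?** If $(m/2-\tau)/\sqrt m\to\infty$, there is a polynomial-time approximation scheme, or PTAS (Theorem 2). If $m/2+m^{1/2+\gamma}\le\tau\le m-m^\gamma$ for a fixed $\gamma>0$, the trivial ratio $1/n$ cannot be improved to $n^{-1+\varepsilon}$ unless NP ⊆ BPP (Theorem 5 in Section 4).

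**Table 1.** Polynomial-time ratios for $\tau=\alpha m$, with $\alpha$ a fixed rational.

| | $0<\alpha<1/2$ | $\alpha=1/2$ | $1/2<\alpha<1$ |
|---|---|---|---|
| Achievable | $1-\varepsilon$ | $\frac12$ [9]; $\frac12+\frac1{3\sqrt m}$ for even $m$ | $1/n$ [9] |
| Impossible unless P = NP | | $\frac12+\varepsilon$ | any constant |
| Impossible unless NP ⊆ BPP | | $\frac12+\frac C{\sqrt m}$, for some constant $C$ | $n^{-1+\varepsilon}$ |

All our hard instances have tight demands with a polynomially bounded common denominator. The hardness results persist if instances with $n$ or $m$ below any given constant are excluded. In the reductions we use a budget $B$ other than $1$, and dividing all numbers by $B$ restores the model.

We use two standard facts throughout.

**Observation 1** ([9]). Rounding each $x_j$ down to the nearest element of $\{0\}\cup\{d^i_j:i\in[n]\}$ preserves feasibility and all local satisfactions. The same holds for rounding down to any finite superset of this set.

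**Observation 2.** Let $K$ be a constant and $L$ a power of two. In time polynomial in $L$, one can list $L^K$ vectors of $[L]^L$ such that a uniformly chosen vector of the list has uniform, $K$-wise independent coordinates.

The list consists of the value tables of the polynomials of degree less than $K$ over the field with $L$ elements. Taking parities gives $K$-wise independent uniform bits.

### 1.3 Related Work

The closest work is [9]. Besides the guarantees above, it proves that deciding whether $\mathrm{OPT}=n$ is NP-complete when $\tau=m-c$ for a constant $c\ge1$. It also proves that minimizing the budget needed to satisfy everybody is NP-hard for $\tau\in\{1,m/2,m-1\}$. It gives no inapproximability bound for MAX-AGENTS-SAT, and we know of none elsewhere.

MAX-AGENTS-SAT can be read as a best-response problem in a Colonel Blotto game. The agents form the opponent's mixed strategy, and the goal is to win or tie at least $\tau$ battlefields with maximum probability. Behnezhad et al. [1, 2] give approximation algorithms for maximin strategies under objectives of this kind. Dehghani et al. [6] prove that best responses are hard to approximate in a richer game, where troops have different strengths on different battlefields. Here the battlefields are identical and both sides have the same amount of a single resource. Randomizing with uniform marginals, as we do in Section 2, is classical in this game [10].

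Our reductions borrow several ideas.

- Charikar, Newman and Nikolov [5] start from 2-2 set splitting to obtain a gap between zero and square-root discrepancy. We start from the same problem.
- Turning violated equations into inequalities that hold with probability about $1/2$ is familiar from the hardness of learning halfspaces with noise [8, 12].
- Lemma 1(b) is a qualitative form of the principle that bounded independence fools halfspaces [7].
- The repetition and sampling in Section 4 follow the method used for the clique problem [3, 13].

The new part is the encoding of such constraints by demand vectors. An agent cannot weight the projects, and her demands must themselves form a feasible solution.

## 2 Solutions Obtained by Pairing the Projects

Let $m\ge2$ and $h=\lfloor m/2\rfloor$. Draw independent uniform numbers $U_1,\dots,U_h\in[0,1]$ and set
$$x_{2p-1}=U_p/h,\qquad x_{2p}=(1-U_p)/h\qquad(p\in[h]).$$
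If $m$ is odd, set $x_m=0$. This solution is always feasible.

Fix an agent with demands $\mathbf d$, and let $a_j=\min\{1,hd_j\}$. Up to null events, she is locally satisfied for the two projects of pair $p$ when $U_p\in[a_{2p-1},1]$ and when $U_p\in[0,1-a_{2p}]$, respectively. These two intervals either cover $[0,1]$ or are disjoint. So the pair contributes a constant plus a Bernoulli variable, with total mean $2-a_{2p-1}-a_{2p}$. Since $\sum_j a_j\le h$, the number of paired projects for which she is locally satisfied has the form
$$z+X,\qquad\text{with } z+\mathbb E X\ge h, \tag{1}$$
where $z\ge0$ is a fixed integer and $X$ is a sum of $h$ independent Bernoulli variables.

The randomness can be removed by conditional expectations. For each $p$, the demands cut $[0,1]$ into at most $2n+1$ open intervals, on each of which the effect of $U_p$ is constant. Fix $U_1,U_2,\dots$ in turn at the midpoint of an interval that maximizes the conditional expected number of satisfied agents. Each such expectation can be computed exactly in polynomial time, agent by agent, by dynamic programming over the pairs. It therefore suffices to bound the probability that one agent is satisfied.

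### 2.1 At-Least-Half Scenario

**Theorem 1.** *When $m$ is even and $\tau=m/2$, a feasible solution satisfying at least $\left(\frac12+\frac1{3\sqrt m}\right)n$ agents can be computed in polynomial time.*

*Proof.* Put $r=h-z$. By (1), the agent is satisfied when $X\ge r$, and $\mathbb EX\ge r$. If $r\le0$ or $r=h$, this happens almost surely.

Otherwise, decrease the Bernoulli parameters until $\mathbb EX=r$. This can only decrease $\Pr[X\ge r]$. Let $Y$ be binomial with parameters $h$ and $r/h$. We use three known inequalities:

- $\Pr[X\le r-1]\le\Pr[Y\le r-1]$, by Hoeffding [14, Theorem 4];
- $\Pr[Y\ge r]\ge\frac12+\frac13\Pr[Y=r]$, by Jogdeo and Samuels [15];
- $\Pr[Y=r]\ge(8r(h-r)/h)^{-1/2}$, see [16, Chapter 10, Lemma 7].

Since $8r(h-r)/h\le2h=m$, we get $\Pr[X\ge r]\ge\frac12+\frac1{3\sqrt m}$. ∎

### 2.2 Thresholds Below One Half

**Theorem 2.** *If $(m/2-\tau(m))/\sqrt m\to\infty$, then MAX-AGENTS-SAT($\tau$) admits a PTAS.*

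*Proof.* Fix $\varepsilon>0$. When $\tau\le h$, (1) and Hoeffding's inequality show that an agent is unsatisfied with probability at most $\exp(-2(h-\tau)^2/h)$. This is at most $\varepsilon$ once $m$ exceeds a constant depending on $\varepsilon$. For smaller $m$, examine the at most $(n+1)^m$ solutions given by Observation 1. ∎

## 3 Hardness in the At-Least-Half Scenario

In this section $\tau=m/2$. We prove the following two results with one construction.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish instances with $\mathrm{OPT}=n$ from instances with $\mathrm{OPT}<(1/2+\varepsilon)n$.*

**Theorem 4.** *There is an absolute constant $C$ such that, for instances with $m$ sufficiently large, it is NP-hard under randomized reductions to distinguish $\mathrm{OPT}=n$ from $\mathrm{OPT}<(1/2+C/\sqrt m)n$.*

Both theorems hold for tight demands and for either parity of $m$. In particular, deciding whether all agents can be satisfied is strongly NP-hard, a question also raised in [9].

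The idea is as follows. We build a random agent whose demand for each project is almost uniform on $[0,1]$, with a budget close to $m/2$. No feasible solution then meets more than $m/2+O(1)$ demands in expectation. To succeed with probability well above $1/2$, a solution must make the number of met demands almost constant. We correlate the demands so that this amounts to solving a set splitting instance.

There are also trivial ways to make this number constant, such as giving $1/2$ to every project, or using only the values $0$ and $1$. We exclude them by making the values away from $0$, $1/2$ and $1$ cheaper by $\Theta(1/m)$, and lowering the budget accordingly.

We need a normal approximation, which is proved in the appendix. Let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *Let $W$ be a finite sum of random variables with values in $[0,4]$, with mean $\mu$ and variance $\sigma^2>0$.*

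*(a) If the summands are independent, then $\Pr[W\ge w]\le\Phi((\mu-w)/\sigma)+4/\sigma$ for every $w$.*

*(b) For every $\varepsilon>0$ there is an integer $K(\varepsilon)\ge2$ with the following property. If the summands are $K(\varepsilon)$-wise independent and $\sigma\ge K(\varepsilon)$, then $\Pr[W\ge w]\le\Phi((\mu-w)/\sigma)+\varepsilon$ for every $w$.*

### 3.1 The Construction

An instance of (3, 2-2) SET SPLITTING is a list $E$ of four-element subsets of a set $V$, such that each element lies in at most three sets. A subset $S\subseteq V$ *splits* $e\in E$ if $|e\cap S|=2$. Spielman and Zhang [18, Lemma 3.2], building on Guruswami [11], show that for some constant $\kappa\in(0,1)$ it is NP-hard to distinguish the following cases:

- YES: some $S$ splits every set;
- NO: every $S$ fails to split at least $\kappa|E|$ sets.

We take $\kappa$ rational and delete the elements that lie in no set. By taking disjoint copies, we may assume that $|V|$ exceeds any given constant.

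**Projects and budget.** Each $v\in V$ gives two projects, $v$ and its twin $\bar v$. Thus $m=2|V|$ and $m/8\le|E|\le m$. Let $T$ be a positive integer constant, to be chosen later, and let $L$ be the power of two with $m\le L<2m$. Put
$$\eta=\frac{\kappa}{600},\qquad A=\frac{T+1}{\eta},\qquad B=\frac m2+1-(1-5\eta)A .$$
The budget is $B$. In this section, the constants in $O(\cdot)$ depend only on $\kappa$ and $T$.

For $r\in\{0,\dots,L\}$, define
$$g(r)=\min\left\{1,\ \frac{\operatorname{dist}(r,\{0,L/2,L\})}{\eta L}\right\},\qquad \psi(r)=\frac rL-\frac Am\,g(r).$$
We have $\psi(0)=0$. Since $g$ changes by at most $1/(\eta L)$ per step and $A/m<\eta$ for large $m$, the function $\psi$ is strictly increasing.

**Random ranks.** Draw a uniform bit $\beta_e$ for each $e\in E$ and a uniform $U_j\in[L]$ for each project $j$. We assume that the bits are 18-wise independent, that the $U_j$ are pairwise independent, and that the two families are independent of each other.

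A set $e$ is *active* if $\beta_e=1$ and $\beta_f=0$ for every other set $f$ that meets $e$. Active sets are disjoint. We partition the projects into *groups*:

- each active set $e$ gives the two groups $\{v:v\in e\}$ and $\{\bar v:v\in e\}$;
- each element $v$ in no active set gives the group $\{v,\bar v\}$.

Order each group according to a fixed order of the projects, and let $U$ be the variable $U_j$ of its first project. The projects of a group of four receive the *ranks*
$$U,\quad L+1-U,\quad U,\quad L+1-U,$$
and those of a group of two receive $U$ and $L+1-U$. Write $r_j$ for the rank of project $j$. Given $\beta$, each $r_j$ is uniform on $[L]$. The ranks always sum to $m(L+1)/2$.

Call the rank vector *regular* if at most $5\eta m$ projects have $g(r_j)<1$ and at least one project has $r_j>3L/4$.

**Lemma 2.** *The rank vector is regular with probability $1-O(1/m)$.*

*Proof.* Condition on $\beta$. At most $4\eta L+2$ elements $r\in[L]$ have $g(r)<1$, so the expected number of projects with $g(r_j)<1$ is at most $4\eta m+2$. The expected number with $r_j>3L/4$ is $m/4$. Each of these two counts is a sum, over the groups, of pairwise independent variables in $[0,4]$. Both variances are therefore $O(m)$, and Chebyshev's inequality concludes. ∎

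**The random agent.** If the rank vector is not regular, replace it by the one obtained when no set is active and every $U_j$ equals $L/4$. That vector is regular. For a regular vector,
$$\sum_j\psi(r_j)\le\frac{m(L+1)}{2L}-(1-5\eta)A<B .$$
The agent demands $\psi(r_j)$ for each project $j$. She then adds the unused part of $B$ to her demand for the first project with $r_j>3L/4$. Her demands are thus tight. They are multiples of $1/Q$ for a common integer $Q=O(m^2)$.

### 3.2 Analysis of a Fixed Solution

**Lemma 3.** *In the YES case, some feasible solution satisfies every agent that the construction can produce.*

*Proof.* Let $S$ split every set. If $v\in S$, give the *level* $3L/4$ to $v$ and the level $L/4$ to $\bar v$. Otherwise do the opposite. Set $x_j=\psi(\ell_j)$, where $\ell_j$ is the level of $j$. The cost is $m/2-A\le B$.

An agent is locally satisfied for $j$ exactly when $r_j\le\ell_j$. This includes the project whose demand was increased, because its rank exceeds both levels.

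In every group, half of the projects have level $3L/4$. If $L/4<U\le3L/4$, all ranks of the group lie in $(L/4,3L/4]$, and the agent is locally satisfied for exactly these projects. Otherwise, half of the ranks are at most $L/4$ and the other half exceed $3L/4$. In both cases she is locally satisfied for half of the group. Hence she is locally satisfied for $m/2$ projects in total. ∎

Now let $\mathbf x$ be any feasible solution. Define the level $\ell_j$ as the largest $r\in\{0,\dots,L\}$ with $\psi(r)\le x_j$. Let
$$W=|\{j:r_j\le\ell_j\}|,$$
where the ranks are taken before any replacement. Increasing a demand cannot help $\mathbf x$, so Lemma 2 gives
$$\Pr[\mathbf x\text{ satisfies the random agent}]\le\Pr[W\ge m/2]+O(1/m). \tag{2}$$

Given $\beta$, the variable $W$ is a sum over the groups of variables in $[0,4]$, each determined by a different $U_j$. Its conditional mean is $\mu=\sum_j\ell_j/L$, which does not depend on $\beta$. Let $\sigma_\beta^2$ be its conditional variance, and put $c_0=2^{-17}\kappa\eta$.

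**Lemma 4.** *In the NO case, every feasible solution has at least one of the following properties:*

*(I) $\mu\le m/2-T$;*

*(II) $\mu\le m/2+5T+6$, and $\sigma_\beta^2\ge c_0m$ with probability $1-O(1/m)$ over $\beta$.*

*Proof.* Since $\sum_j\psi(\ell_j)\le B$ and $\eta A=T+1$, we have
$$\mu\le B+\frac Am\sum_jg(\ell_j)=\frac m2+5T+6-\frac Am\sum_j\bigl(1-g(\ell_j)\bigr). \tag{3}$$
Call project $j$ *degenerate* if $g(\ell_j)<1/2$. If at least $12\eta m$ projects are degenerate, the subtracted term in (3) is at least $6\eta A=6T+6$, and (I) holds.

Suppose that fewer than $12\eta m$ projects are degenerate. The bound on $\mu$ in (II) follows from (3), so it remains to bound the variance.

Let $S=\{v\in V:\ell_v>L/2\}$. Let $E'$ consist of the sets that are not split by $S$ and contain no $v$ whose project $v$ is degenerate. Then
$$|E'|\ge\kappa m/8-36\eta m\ge\kappa m/16 .$$

Consider an active set $e\in E'$, and let $\ell_1,\dots,\ell_4$ be the levels in the group $\{v:v\in e\}$. This group contributes
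$$Y=\mathbf 1[U\le\ell_1]+\mathbf 1[U>L-\ell_2]+\mathbf 1[U\le\ell_3]+\mathbf 1[U>L-\ell_4]$$
to $W$. Each of the four levels is at distance at least $\eta L/2$ from $0$, $L/2$ and $L$. Consequently:

- if $1\le U\le\eta L/2$, then $Y=2$;
- if $L/2<U\le L/2+\eta L/2$, then $Y=|e\cap S|\ne2$.

Each of these ranges has probability at least $\eta/4$, so $\operatorname{Var}Y\ge\eta/8$. By pairwise independence, $\sigma_\beta^2\ge\eta Z/8$, where $Z$ is the number of active sets in $E'$.

A set meets at most eight others. Whether it is active therefore depends on at most nine bits, and it is active with probability at least $2^{-9}$. Each of these events shares a bit with at most 81 such events. By 18-wise independence, it is uncorrelated with the remaining ones. Hence $\mathbb EZ\ge2^{-9}|E'|$ and $\operatorname{Var}Z\le81|E'|$.

By Chebyshev's inequality, $Z\ge2^{-10}|E'|$ with probability $1-O(1/m)$. In that event, $\sigma_\beta^2\ge c_0m$. ∎

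Under (I), small variances are handled by Cantelli's inequality:
$$\sigma_\beta\le T\quad\Longrightarrow\quad\Pr[W\ge m/2\mid\beta]\le\frac{\sigma_\beta^2}{\sigma_\beta^2+T^2}\le\frac12 . \tag{4}$$

### 3.3 From the Random Agent to an Instance

*Proof of Theorem 3.* Take $T=K=K(\varepsilon/2)$ from Lemma 1(b). Use Observation 2 to list $L^{18}$ outcomes of $\beta$ that are 18-wise independent, and $L^K$ outcomes of $(U_j)$ that are $K$-wise independent. Create one agent for each pair of outcomes. This takes polynomial time. The fraction of agents satisfied by a solution equals the probability that it satisfies the random agent.

In the YES case, $\mathrm{OPT}=n$ by Lemma 3. In the NO case, fix a feasible solution and apply Lemma 4.

Under (I), we have $\Pr[W\ge m/2\mid\beta]\le1/2+\varepsilon/2$ for every $\beta$. This follows from (4) if $\sigma_\beta\le T$, and from Lemma 1(b) otherwise.

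Under (II), Lemma 1(b) gives, for large $m$,
$$\Pr[W\ge m/2]\le\Phi\!\left(\frac{5T+6}{\sqrt{c_0m}}\right)+\frac\varepsilon2+O(1/m)=\frac12+\frac\varepsilon2+O(1/\sqrt m).$$

By (2), we get $\mathrm{OPT}<(1/2+\varepsilon)n$ for large $m$. ∎

*Proof of Theorem 4.* Take $T=12$, and let all the $\beta_e$ and $U_j$ be independent. In the NO case, fix a feasible solution.

Under (I), we claim that $\Pr[W\ge m/2\mid\beta]\le1/2$ for every $\beta$. If $\sigma_\beta\le12$, this is (4). Otherwise, note that $\Phi(-y)\le1/2-y/3$ for $y\in[0,1]$. Lemma 1(a) then gives
$$\Pr[W\ge m/2\mid\beta]\le\Phi(-12/\sigma_\beta)+4/\sigma_\beta\le1/2 .$$

Under (II), Lemma 1(a) gives
$$\Pr[W\ge m/2]\le\frac12+\frac{66+4}{\sqrt{c_0m}}+O(1/m).$$

By (2), there is an absolute constant $C'$ such that, in the NO case, every feasible solution satisfies the random agent with probability at most $1/2+C'/\sqrt m$.

The instance consists of $n=m^3$ independent copies of the random agent. In the YES case, $\mathrm{OPT}=n$ with certainty.

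In the NO case, Observation 1 lets us consider only feasible solutions whose coordinates are multiples of $1/Q$. There are $2^{O(m\log m)}$ of them. By Hoeffding's inequality, each satisfies at least $(1/2+(C'+1)/\sqrt m)n$ agents with probability at most $e^{-2m^2}$. A union bound shows that $\mathrm{OPT}<(1/2+(C'+1)/\sqrt m)n$ with probability $1-o(1)$. ∎

These instances have an even number $m$ of projects. For an odd number, add one project with zero demand from every agent. The required number of local satisfactions becomes $m/2+1$, and the new project supplies one for free. So OPT is unchanged, and $C=2(C'+1)$ works for both parities.

## 4 Hardness Above One Half

**Theorem 5.** *Fix $\gamma>0$. Let $\tau(m)$ be an integer threshold, computable in time polynomial in $m$, such that for all large $m$*
$$m/2+m^{1/2+\gamma}\le\tau(m)\le m-m^\gamma .$$
*Then the following hold for MAX-AGENTS-SAT($\tau$), even with tight demands.*

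*(a) Unless P = NP, no polynomial-time algorithm has a positive constant ratio.*

*(b) Unless NP ⊆ BPP, no polynomial-time algorithm has ratio $n^{-1+\varepsilon}$, for any fixed $\varepsilon\in(0,1)$.*

The theorem applies to $\tau=\lceil\alpha m\rceil$ for every rational $\alpha\in(1/2,1)$.

The idea is that each agent carries several conjunctions of literals, and each literal shifts her demands on a block of projects. A solution can benefit from the shift associated with a variable or from the one associated with its negation, but not from both. The threshold is so high that an agent is unlikely to reach it unless all her shifts are beneficial.

We reduce from MAX-$k$-AND. An instance is a list of conjunctions, each of $k$ literals on distinct variables. Its *value* is the largest fraction of conjunctions that one assignment satisfies.

**Lemma 5.** *For every $\delta\in(0,1)$ there are $k$ and rationals $0<s<c<1$ with $c\ge s^\delta$, such that it is NP-hard to distinguish MAX-$k$-AND instances of value at least $c$ (YES) from those of value at most $s$ (NO).*

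*Proof.* Let $k=2^r-1\ge3$. Chan [4] proves the following for the Hadamard predicate, whose constraints involve $k$ distinct variables and accept exactly $k+1$ assignments. For every $\zeta>0$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $(k+1)2^{-k}+\zeta$.

Replace each constraint by its $k+1$ mutually exclusive conjunctions. This divides the value by $k+1$. With $\zeta=2^{-k}$, we may take $c=1/(2k+2)$ and $s=2^{1-k}$. Then $c\ge s^\delta$ for large $k$. ∎

### 4.1 The Construction

We may decrease $\gamma$ to a rational number. Take an instance of MAX-$k$-AND with $N$ variables. By adding unused variables, assume that $N$ is large and at least the number of conjunctions.

Let $m=N^{\lceil4/\gamma\rceil}$, and let $t=O(\log m)$ be a positive integer chosen later. Put
$$u=m-\tau(m),\qquad\lambda=\lceil\sqrt u\,m^{\gamma/8}\rceil,\qquad b=4\lambda+4,\qquad\Delta=\frac{btk}2,\qquad h=u+\Delta-\lambda .$$
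We have $m^\gamma\le u\le m/2-m^{1/2+\gamma}$ and $N\le m^{\gamma/4}$. For large $N$, it follows that $\lambda<\Delta\le tNb\le u$ and $\Delta\le m^{1/2+\gamma}$. Hence
$$tNb\le h\le\min\{2u,\ m/2\}.$$

**Projects and budget.** Arrange $2h$ projects in $h$ ordered pairs. For each $i\in[t]$ and each variable $v$, reserve a *block* $(i,v)$ of $b$ pairs, with all blocks disjoint. Every agent demands zero for the $m-2h$ unpaired projects. Let $L$ be the power of two with $m\le L<2m$, and let the budget be $B=h(L+1)$.

**The random agent.** Choose conjunctions $C_1,\dots,C_t$ uniformly and independently. Independently of them, draw a uniform $U\in[L]$ for each pair. The two demands on that pair are $D$ and $L+1-D$, where

- $D=\lceil U/2\rceil$ if the pair is in block $(i,v)$ and $C_i$ contains the literal $v$;
- $D=L/2+\lceil U/2\rceil$ if the pair is in block $(i,v)$ and $C_i$ contains the literal $\neg v$;
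- $D=U$ otherwise.

These demands are tight.

For a fixed solution, let $W$ be the number of paired projects for which the agent is locally satisfied. She is satisfied exactly when
$$W\ge\tau-(m-2h)=h+\Delta-\lambda. \tag{5}$$

Given $C_1,\dots,C_t$, the variable $W$ is a sum of $h$ variables in $[0,2]$. The probability that it exceeds its conditional mean by at least $\lambda$ is at most $\nu$, and the same holds for falling below it by at least $\lambda$, where:

- $\nu=\exp(-m^{\gamma/4}/4)$ if the variables $U$ are independent, by Hoeffding's inequality;
- $\nu=2m^{-\gamma/4}$ if they are only pairwise independent, by Chebyshev's inequality.

Both bounds use $\lambda^2/h\ge m^{\gamma/4}/2$.

### 4.2 Analysis of a Fixed Solution

**Lemma 6.** *In the YES case, some feasible solution satisfies the random agent with probability at least $c^t(1-\nu)$. In the NO case, every feasible solution does so with probability at most $s^t+\nu$.*

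*Proof.* By Observation 1, we may assume that all coordinates lie in $\{0,\dots,L\}$. For a pair that receives $(pL,qL)$, put
$$\theta=\min\{p,1-p\}-\min\{q,1-q\}\in[-1/2,1/2].$$
When $D=U$, the expected contribution of the pair to $W$ is $p+q$. When $D=\lceil U/2\rceil$, it is
$$\min\{1,2p\}+\max\{0,2q-1\}=p+q+\theta .$$
Symmetrically, when $D=L/2+\lceil U/2\rceil$, it is $p+q-\theta$.

Let $z_{i,v}\in[-b/2,b/2]$ be the sum of $\theta$ over block $(i,v)$, and let $z_{i,\neg v}=-z_{i,v}$. Then
$$\mathbb E[W\mid C_1,\dots,C_t]=\sum_{\text{pairs}}(p+q)+\sum_{i=1}^t\ \sum_{y\in C_i}z_{i,y}. \tag{6}$$

*YES case.* Fix an assignment of value at least $c$, and define a solution as follows.

- In each block of a true variable, use $(p,q)=(\frac12,0)$ on half of the pairs and $(\frac12,1)$ on the other half.
- In each block of a false variable, use $(0,\frac12)$ on half of the pairs and $(1,\frac12)$ on the other half.
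- Use $(\frac12,\frac12)$ on all other pairs, and give zero to the unpaired projects.

The first sum in (6) equals $h$, so the cost is $hL\le B$. Every true literal $y$ has $z_{i,y}=b/2$. With probability at least $c^t$, the assignment satisfies all of $C_1,\dots,C_t$. Then (6) equals $h+\Delta$, and (5) holds with conditional probability at least $1-\nu$.

*NO case.* For any feasible solution, the first sum in (6) is at most $B/L\le h+1$. For each $i\in[t]$, define an assignment by making $v$ true exactly when $z_{i,v}>0$. These assignments depend only on the solution. So the probability that every $C_i$ is satisfied by the $i$-th assignment is at most $s^t$.

If some $C_i$ is not satisfied, it contains a literal $y$ with $z_{i,y}\le0$. Then (6) is at most
$$h+1+\Delta-b/2=h+\Delta-2\lambda-1 ,$$
so (5) holds with conditional probability at most $\nu$. ∎

### 4.3 From the Random Agent to an Instance

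*Proof of Theorem 5.* (a) Apply Lemma 5 with $\delta=1/2$, and let $t$ be a constant. Take the variables $U$ from the pairwise independent list of Observation 2. Create one agent for each outcome of these variables and of $(C_1,\dots,C_t)$. There are at most $N^tL^2$ agents.

By Lemma 6, for large $N$, we have $\mathrm{OPT}\ge c^tn/2$ in the YES case and $\mathrm{OPT}\le2s^tn$ in the NO case. The quotient $4(s/c)^t$ is below any given positive constant when $t$ is large enough.

(b) Apply Lemma 5 with $\delta=\varepsilon/3$. Let $n=m^{\lceil6/\varepsilon\rceil}$, so that $m^2\le n^{\varepsilon/3}$. Let $t$ be the least integer with $s^t\le1/n$. Then $t=O(\log m)$ and
$$c^t\ge(s/n)^{\varepsilon/3}\ge s\,n^{-\varepsilon/3}.$$
Take the variables $U$ independent, so that $\nu\le1/n$ for large $N$. The instance consists of $n$ independent copies of the random agent.

In the YES case, Lemma 6 and a Chernoff bound give $\mathrm{OPT}\ge\frac s4n^{1-\varepsilon/3}$ with probability $1-o(1)$.

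In the NO case, a fixed feasible solution satisfies each agent with probability at most $2/n$. It satisfies at least $m^2$ agents with probability at most
$$\binom n{m^2}\left(\frac2n\right)^{m^2}\le\frac{2^{m^2}}{(m^2)!}.$$
Only $(L+1)^m\le(2m)^m$ solutions need to be considered. Hence $\mathrm{OPT}<m^2$ with probability $1-o(1)$.

With probability $1-o(1)$, an algorithm of ratio $n^{-1+\varepsilon}$ would thus satisfy at least $\frac s4n^{2\varepsilon/3}>m^2$ agents in the YES case, and fewer than $m^2$ in the NO case. This would give NP ⊆ BPP. ∎

## 5 Conclusion and Future Work

For $\tau=\alpha m$ with a fixed rational $\alpha\in(0,1)$, maximizing the number of satisfied agents falls into three regimes. There is a PTAS below one half. At one half, the best constant ratio is $1/2$ unless P = NP. Above one half, the exponent in the ratio $1/n$ is optimal unless NP ⊆ BPP. The coverage maximizer attains both of these last two bounds.

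Several questions remain.

- For odd $m$, Theorem 4 limits the ratio to $1/2+O(1/\sqrt m)$, but we do not have a matching algorithm.
- Theorems 4 and 5(b) use randomized reductions. Do they hold assuming only P ≠ NP?
- What is the best ratio for $\tau=m/2+a\sqrt m$, as a function of the constant $a\neq0$?
- Theorem 5 does not cover $\tau=m-c$ for a constant $c$. In particular, the approximability of the all-but-one scenario remains open.

## Appendix A. Proof of Lemma 1

(a) Let $Y_1,Y_2,\dots$ be the summands. The Berry–Esseen theorem holds with a constant below $1$ [17]. So the distribution function of $(W-\mu)/\sigma$, and hence also its left limit, differs from $\Phi$ everywhere by at most
$$\sigma^{-3}\sum_i\mathbb E|Y_i-\mathbb EY_i|^3\le\sigma^{-3}\sum_i4\operatorname{Var}Y_i=4/\sigma .$$

(b) Suppose that the claim fails for some $\varepsilon$. For each $K\ge2$, take a counterexample $W_K$ with $K$-wise independent summands and standard deviation $\sigma_K\ge K$. Let $Z_K=(W_K-\mathbb EW_K)/\sigma_K$.

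Fix $r\ge3$. For $K\ge r$, the first $r$ moments of $Z_K$ are the same as if the summands were fully independent, and therefore so are its first $r$ cumulants. The $r$-th cumulant of a variable in $[0,4]$ is a polynomial without constant term in its central moments of orders $2,\dots,r$. Its absolute value is thus at most a constant, depending on $r$, times its variance. Cumulants of independent variables add, so the $r$-th cumulant of $Z_K$ is $O_r(\sigma_K^{2-r})$, which tends to zero.

Hence all moments of $Z_K$ converge to those of the standard normal distribution. By the method of moments, $Z_K$ converges to that distribution. Since $\Phi$ is continuous, the distribution functions converge uniformly. This contradicts the choice of $W_K$ for large $K$. ∎
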